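# Minimax Adaptive Regret for Portfolio Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much an investor must pay to compete with the best constant rebalanced portfolio on every interval of time, beyond the cost of competing on the whole history. We show that the minimax adaptive regret is exactly the logarithm of the eigenvalue of a nonlinear operator, and that the eigenvector is an optimal strategy. For $n$ assets and $T$ rounds, the minimax adaptive regret exceeds the minimax regret by $\ln(1+T/n)$, up to an absolute additive constant, for all $n$ and $T$.

For fixed $n$ we determine the excess up to $o(1)$. Its constant term is the growth rate of a product of change-point probabilities over a random tree. As a consequence, adaptive regret is harder than regret per segment against shifting portfolios, by an unbounded amount.

## 1 Introduction

In portfolio management an investor repeatedly divides her wealth among $n$ assets, and is compared with the best constant rebalanced portfolio in hindsight [Cov91]. This game has an exact solution. Ordentlich and Cover [OC98] showed that the worst markets are horse races, in which one asset pays in each round. The optimal strategy is then Shtarkov's normalized maximum likelihood distribution [Sht87].

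Hazan and Seshadhri [HS07] introduced *adaptive regret*, the largest regret on any interval, with portfolio management as their first application. Their algorithm, Follow-the-Leading-History (FLH), adds $O(\log T)$ to the regret of a static algorithm. They note that the resulting bound of $O(n\log T)$ has the same order as the optimal static regret.

This comparison does not say what adaptivity costs, since the added term disappears into the $O$-notation. In this paper we ask for the difference between the two minimax values, and for the strategy that replaces Shtarkov's. The difficulty is that the constraints are circular. A strategy must keep part of its wealth in reserve for each interval that might begin, and that reserve is wealth which must in turn be protected on later intervals.

### 1.1 Our Results

Let $n\ge2$ and let $\Delta$ be the simplex of distributions on $[n]$. In round $t$ the investor chooses $b_t\in\Delta$, and then sees a nonzero vector of price relatives $\rho_t\in\mathbb R^n_{\ge0}$.

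**Definition 1.** *The minimax adaptive regret is*

$$A_T(n)=\inf_{\text{algorithms}}\ \sup_{\rho_1,\dots,\rho_T}\ \max_{[r,s]\subseteq[T]}\ \max_{\theta\in\Delta}\ \sum_{t=r}^s\ln\frac{\theta\cdot\rho_t}{b_t\cdot\rho_t}.$$

*The minimax regret $R_T(n)$ is defined in the same way with $[r,s]=[T]$.*

Algorithms are deterministic. By concavity of the logarithm, randomization does not help.

For a word $y\in[n]^t$, write $\theta(y)=\prod_i\theta_{y_i}$ and $\hat P(y)=\max_{\theta\in\Delta}\theta(y)$. Let

$$S_t=\sum_{y\in[n]^t}\hat P(y),\qquad W_T=S_1+\dots+S_T .$$

Shtarkov's distribution on $[n]^t$ is $N_t=\hat P/S_t$, and the theorem of [OC98] states that $R_T(n)=\ln S_T$.

If $Q$ is a nonnegative measure on $[n]^T$ and $u$ is a shorter word, $Q(u)$ denotes the mass of all words that begin with $u$. Define an operator $F$ on such measures by

$$(FQ)(x)=\max_{1\le r\le T}\ Q(x_{<r})\,\hat P(x_{\ge r}).$$

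**Theorem 2.** *There are a strictly positive distribution $Q$ and a number $\lambda_T$ with $FQ=\lambda_TQ$, and*

$$A_T(n)=\ln\lambda_T.$$

*Investing according to $Q$ attains this value. The value is unchanged if the market is restricted to horse races.*

Our second theorem gives the price of adaptivity in every regime of the parameters.

**Theorem 3.** *For all $n\ge2$ and $T\ge1$,*

$$-6\ \le\ A_T(n)-R_T(n)-\ln\Big(1+\frac Tn\Big)\ \le\ 3 .$$

To state the constant term, let $\mu$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution on $\Delta$. For $\phi,\theta\in\Delta$, let $Y$ be an infinite word with independent letters drawn from $\theta$, and set

$$\kappa(\phi,\theta)=\mathrm E\Big(1-\sup_{j\ge1}\frac{\phi(Y_{\le j})}{\theta(Y_{\le j})}\Big)_+ .$$

We will see that this is the limiting probability of locating exactly a change from source $\phi$ to source $\theta$. Put $v_0\equiv1$ and

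$$v_k(\phi)=\frac1k\sum_{i=1}^kv_{i-1}(\phi)\int\kappa(\phi,\theta)\,v_{k-i}(\theta)\,d\mu(\theta),\qquad a_k=\int v_k\,d\mu,\qquad \gamma_n=\limsup_{k\to\infty}a_k^{1/k}.\tag{1}$$

**Theorem 4.** *For fixed $n$, as $T\to\infty$,*

$$A_T(n)=R_T(n)+\ln\frac{2\gamma_nT}{n+1}+o(1).$$

*The constants satisfy $0<\iint\kappa\,d\mu\,d\mu\le\gamma_n\le1-1/n$. As $n\to\infty$ they converge to $\gamma_\infty=\mathrm E(1-\sup_{j\ge1}\xi_1\cdots\xi_j)_+$, where the $\xi_i$ are independent ratios $\chi_1^2/\chi_3^2$ of independent chi-square variables.*

Numerically $\gamma_\infty\approx0.59$. With many assets and a long horizon, adaptivity therefore costs about $\ln(T/n)+0.17$.

The upper bound of Theorem 3 is attained by an explicit algorithm that runs in polynomial time for fixed $n$. We do not know how to compute the exactly optimal strategy in time polynomial in $T$.

### 1.2 Techniques

For horse races, only the intervals that end at time $T$ matter. Their constraints together read $FQ\le\lambda Q$, and the Collatz–Wielandt argument of Perron–Frobenius theory (see [LN12]) identifies the best $\lambda$ with an eigenvalue.

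Replacing the maximum in $F$ by a sum gives $\lambda_T\le W_T$. The loss in this step is the overlap between neighboring starting times. We measure it by writing the maximum as a telescoping sum, in which each starting time competes only with later ones. Those comparisons form a supermartingale, whatever the strategy may be. This proves Theorem 3.

For Theorem 4 we apply $F$ to the unknown eigenvector $k$ times. Each application overwrites a random suffix with a fresh source. Most applications cut into a source created by an earlier one, so their effect can be computed without knowing the eigenvector. The pattern of cuts is a random increasing tree [BFS92], which leads to (1).

### 1.3 Relation to previous work

The closest work is that of Adamskiy, Koolen, Chernov and Vovk [AKCV16]. They compute the adaptive regret of Fixed Share [HW98] for finitely many experts under the mix loss, and prove it optimal. In our terms, their comparator holds a single asset. Two different assets can be told apart in one round of a horse race, and two rebalanced portfolios generally cannot. This difference is the source of the kernel $\kappa$.

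For rebalanced portfolios, mixtures over restart times give $A_T(n)\le R_T(n)+\ln T$ [HS07, AKCV16]. Such mixtures appear earlier in source coding [Wil96, SM99], and were applied to portfolios in [KS07]. Zhang, Wang, Zhao and Jamieson [ZWZJ26] use Fixed Share with Cover's algorithm to obtain dynamic regret bounds.

Merhav [Mer93] proved that, for fixed $n$ and $k$, the regret against sources with $k$ segments is at least $(k\frac{n-1}2+k-1-o(1))\ln T$. Dividing by $k$ gives $A_T(n)\ge(\frac{n+1}2-o(1))\ln T$. Earlier results thus determine $A_T(n)$ up to $o(\ln T)$ for fixed $n$. We reduce this uncertainty to $o(1)$, and to an absolute constant when $n$ may grow with $T$. Theorem 5 shows that no lower bound on shifting regret can yield either result.

We take the passage between markets and horse races from [CO96, OC98], and the asymptotics of $S_t$ from [OC98, XB00]. The probability of locating a change point exactly is a classical random walk quantity [Hin70].

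## 2 Applications

**Follow-the-Leading-History.** In the algorithm FLH1 of [HS07], the expert started at time $r$ enters with weight $1/r$. By time $s$ it has been diluted by a further factor $r/s$. With the Dirichlet portfolio of [CO96] as the expert, the regret on $[r,s]$ is therefore at most $\ln s+\frac{n-1}2\ln(s-r+2)+\ln2$.

By Theorem 3 this is minimax up to an additive constant for each fixed $n$, although FLH1 does not know the horizon. Also $A_T(2)\ge R_T(2)+\ln T-7$. So no general reduction for $1$-exp-concave losses can improve the overhead $\ln T$ by more than a constant.

**Universal coding.** A horse race is a sequential coding problem under the logarithmic loss. Hence Theorems 2–4 also give the least worst-case redundancy that a single code can guarantee on every substring, relative to the best memoryless source for that substring.

**Adaptive regret and shifting regret.** Adaptive regret $A$ implies regret at most $kA$ against every sequence of portfolios with $k$ constant segments. Hazan and Seshadhri remark that the two guarantees are not equivalent. Even their optimal values differ, as the following theorem shows (see Appendix C).

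**Theorem 5.** *For fixed $n$ there is an algorithm whose regret against every sequence of portfolios with $k$ segments, simultaneously for all $k$, is at most*

$$k\Big(A_T(n)-\frac{n+1}2\ln\ln T+O(1)\Big).$$

## 3 The first step: an eigenvalue problem

We write $\|\cdot\|$ for the $\ell_1$ norm, and $d(q,\theta)=\frac12\|q-\theta\|$. The operator $F$ is monotone and positively homogeneous. Bounding a maximum by a sum gives

$$\|FQ-FQ'\|\le W_T\|Q-Q'\|.\tag{2}$$

### 3.1 The minimax strategy

Let $Q$ be a strictly positive distribution on $[n]^T$. For $u\in[n]^t$ put $\rho(u)=\rho_1(u_1)\cdots\rho_t(u_t)$. To *invest according to $Q$* is to play

$$b_{t+1}(a)=\frac1{C_t}\sum_{u\in[n]^t}Q(ua)\rho(u),\qquad\text{where}\quad C_t=\sum_{u\in[n]^t}Q(u)\rho(u).$$

Since $b_{t+1}\cdot\rho_{t+1}=C_{t+1}/C_t$, the wealth after $t$ rounds is $C_t$.

**Lemma 6.** *If $FQ\le\lambda Q$, then investing according to $Q$ has adaptive regret at most $\ln\lambda$ in every market.*

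*Proof.* Fix $[r,s]$ and $\theta$. Split a word as $uyz$, with $y$ occupying the positions $[r,s]$. By assumption $\lambda Q(uyz)\ge Q(u)\theta(y)\theta(z)$. Summing over $z$ gives $\lambda Q(uy)\ge Q(u)\theta(y)$. Multiply by $\rho(uy)$ and sum over $u$ and $y$ to obtain

$$\lambda C_s\ge C_{r-1}\prod_{t=r}^s\theta\cdot\rho_t.\qquad\square$$

*Proof.* (Theorem 2) For a distribution $Q$, the term $r=1$ shows that $FQ\ge\hat P>0$. By Brouwer's theorem the map $Q\mapsto FQ/\|FQ\|$ has a fixed point $Q$, which is a strictly positive eigenvector. Lemma 6 gives $A_T(n)\le\ln\lambda_T$.

Now take any algorithm. Identify a word $x$ with the horse race $\rho_t=e_{x_t}$, and let $Q'(x)$ be the algorithm's final wealth on it. Then $Q'$ is a distribution. We may assume it is strictly positive, since otherwise the regret is infinite. The largest regret on a suffix of $x$ is $\ln\big(FQ'(x)/Q'(x)\big)$.

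Choose $x$ to minimize $Q'(x)/Q(x)$, and call the minimum $c$. Then $Q'\ge cQ$, so

$$FQ'(x)\ge c\,FQ(x)=c\lambda_TQ(x)=\lambda_TQ'(x).\qquad\square$$

### 3.2 An explicit strategy

The next algorithm is FLH1 with the experts of [OC98] and different entry weights. Since $N_t$ depends only on letter counts, it runs in polynomial time for fixed $n$.

**Algorithm 1**

1. Let $w_t=S_{T-t+1}$ and $\alpha_t=w_t/(w_1+\dots+w_t)$. Expert $E^t$ starts in round $t$ and invests according to $N_{T-t+1}$.
2. Give the initial wealth to $E^1$.
3. At the start of each round $t\ge2$, move a fraction $\alpha_t$ of every expert's wealth to $E^t$.
4. In each round, let every expert invest the wealth it holds.

**Lemma 7.** *Algorithm 1 has adaptive regret at most $\ln W_T$.*

*Proof.* Every prefix $y$ satisfies $N_{T-r+1}(y)\ge\theta(y)/w_r$. As in Lemma 6, the investments of $E^r$ on $[r,s]$ therefore multiply its wealth by at least $w_r^{-1}\prod_{t=r}^s\theta\cdot\rho_t$. The transfers contribute the factor

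$$\alpha_r\prod_{r<t\le s}(1-\alpha_t)=\frac{w_r}{w_1+\dots+w_s}\ge\frac{w_r}{W_T}.\qquad\square$$

## 4 Lower bounds via telescoping

The main lemma of this section holds for every strategy.

**Lemma 8.** *For every distribution $Q$ on $[n]^T$ and every integer $0\le H<T$,*

$$\|FQ\|\ge S_{T-H}\,(1+H/72).$$

We use two properties of Shtarkov's distribution, both proved in Appendix A.

**Claim 9.** *For $t\ge1$, we have $1+\frac n{13t}\le S_{t+1}/S_t\le1+\frac n{2t}$.*

**Claim 10.** *Let $t\ge1$, and let $\theta$ be the empirical distribution of a word drawn from $N_t$. Then $\mathrm E\,d(q,\theta)\ge1/6$ for every fixed $q\in\Delta$.*

*Proof.* (Theorem 3) By Claim 9,

$$W_T\le S_T\sum_{j\ge0}\Big(1+\frac n{13T}\Big)^{-j}=S_T\Big(1+\frac{13T}n\Big).$$

Lemma 7 and $\ln13<3$ give the upper bound.

For the lower bound take $H=\lfloor T/n\rfloor\le T/2$. Claim 9 gives $S_T/S_{T-H}\le(1+n/T)^H\le e$. Applying Lemma 8 to the eigenvector,

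$$\lambda_T\ge\frac{S_T}e\Big(1+\frac H{72}\Big)\ge\frac{S_T}{72e}\Big(1+\frac Tn\Big),$$

and $\ln(72e)<6$. $\square$

We turn to Lemma 8. Any finite sequence of nonnegative numbers satisfies

$$\max_rL_r=\sum_r\big(L_r-\max_{r'>r}L_{r'}\big)_+,\tag{3}$$

where an empty maximum is zero. For a distribution $q$ on $[n]^m$ and a word $y\in[n]^m$ with $\theta(y)>0$, define

$$g(q,\theta,y)=\Big(1-\max_{1\le j\le m}\frac{q(y_{\le j})}{\theta(y_{\le j})}\Big)_+,\qquad\kappa_m(q,\theta)=\mathop{\mathrm E}_{y\sim\theta^m}g(q,\theta,y).$$

Here $\theta^m$ is the product distribution. Note that $\kappa_m(\phi^m,\theta)$ decreases to $\kappa(\phi,\theta)$ as $m\to\infty$.

**Claim 11.** *Let $\delta$ be the distance $d$ between $\theta$ and the law of the first letter under $q$. Then $\delta^2/2\le\kappa_m(q,\theta)\le\delta$.*

*Proof.* Under $\theta^m$, the ratios $M_j=q(y_{\le j})/\theta(y_{\le j})$ form a nonnegative supermartingale, and $\mathrm E(1-M_1)_+=\delta$. This gives the upper bound.

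Given $M_1=a<1$, Ville's inequality bounds the probability that $\max_jM_j\ge b$ by $a/b$. So the conditional mean of $g$ is at least

$$\int_a^1(1-a/b)\,db\ge(1-a)^2/2.$$

Jensen's inequality completes the proof. $\square$

*Proof.* (Lemma 8) Apply (3) to $L_r=Q(y_{<r})\theta(y_{\ge r})$ for $1\le r\le H+1$, and sum over $y\in[n]^H$. For every $\theta$ this gives

$$\sum_{y\in[n]^H}\max_{r\le H+1}Q(y_{<r})\theta(y_{\ge r})=1+\sum_{r=1}^H\ \sum_{u\in[n]^{r-1}}Q(u)\,\kappa_{H-r+1}\big(Q(\cdot\mid u),\theta\big).\tag{4}$$

For $z\in[n]^{T-H}$, let $\theta_z$ be its empirical distribution, so that $\hat P(z)=\theta_z(z)$. Then

$$FQ(yz)\ge\hat P(z)\max_{r\le H+1}Q(y_{<r})\theta_z(y_{\ge r}).$$

Sum over $y$ using (4), and then over $z$. By Claim 11,

$$\|FQ\|\ge S_{T-H}\Big(1+\frac H2\min_{q\in\Delta}\ \mathop{\mathrm E}_{z\sim N_{T-H}}d(q,\theta_z)^2\Big).$$

By Claim 10 the minimum is at least $1/36$. $\square$

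Equation (4) also explains $\kappa$. Take $Q=\phi^H$ and divide by $H+1$. The left side becomes the best probability of guessing a uniformly random change point from $\phi$ to $\theta$, and the right side tends to $\kappa(\phi,\theta)$. Reversing the word shows that $\kappa$ is symmetric.

## 5 Computing the constant via random trees

In this section $n$ is fixed, and hidden constants may depend on it. The main lemma is the following.

**Lemma 12.** $\lim_{T\to\infty}\lambda_T/W_T=\gamma_n$.

Let $J(y)=\int\theta(y)\,d\mu(\theta)$, and let $J_t$ be this distribution on $[n]^t$. We need three standard facts.

**Fact 13.**

1. *[OC98, XB00] $S_t=(1+o(1))\,\frac{\pi^{n/2}}{\Gamma(n/2)}\big(\frac t{2\pi}\big)^{(n-1)/2}$.*
2. *[CO96] $\hat P(y)\le2(t+1)^{(n-1)/2}J(y)$ for every $y\in[n]^t$.*
3. *$\|N_t-J_t\|\to0$.*

Part 3 follows from part 1 and Stirling's formula. Indeed, $N_t(y)/J(y)\to1$ uniformly over the words that contain every letter at least $\sqrt t$ times, and these words have $J_t$-probability tending to one.

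Part 1 gives $W_T=(1+o(1))\frac{2T}{n+1}S_T$. So Theorem 4 follows from Theorem 2, Lemma 12 and the properties of $\gamma_n$ proved in Appendix B.

Put $\tilde F=F/W_T$ and $p_r=S_{T-r+1}/W_T$. Then $p$ is a decreasing probability vector on $[T]$, with $T^{-O(1)}\le p_r\le O(1/T)$.

### 5.1 Making the operator local

Fix $m$. Let $Q[u]$ be the conditional law, under $Q$, of the $m$ letters that follow the prefix $u$. If $Q(u)=0$ or fewer than $m$ letters remain, take $Q[u]$ to be uniform.

Draw $\theta\sim\mu$, and then an infinite word $Y$ with independent letters from $\theta$. Define

$$(G_mQ)(x)=\sum_{r=1}^Tp_r\,Q(x_{<r})\ \mathrm E\big[g(Q[x_{<r}],\theta,Y_{\le m})\,\mathbf 1\{Y\text{ begins with }x_{\ge r}\}\big].$$

Thus $G_m$ overwrites a random suffix with a fresh source, and weights the result by looking only $m$ letters past the cut.

**Claim 14.** *Let $e_m=\limsup_{T\to\infty}\sup_{\|Q\|\le1}\|\tilde FQ-G_mQ\|$. Then $e_m\to0$ as $m\to\infty$.*

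*Proof.* By homogeneity assume $\|Q\|=1$. Fix $\varepsilon\in(0,1)$ and let $T'=\lfloor(1-\varepsilon)T\rfloor$. We have $\tilde FQ=\max_r\Lambda_r$, where

$$\Lambda_r(x)=p_r\,Q(x_{<r})\,N_{T-r+1}(x_{\ge r})$$

has total mass $p_r$. Dropping the indices $r>T'$ changes the maximum by at most $\varepsilon+o(1)$ in norm. By (3), what remains is $\sum_{r\le T'}\Lambda_r\psi_r$, where on the support of $\Lambda_r$

$$\psi_r=\Big(1-\max_{1\le j\le T'-r}\Lambda_{r+j}/\Lambda_r\Big)_+.$$

In this sum, and in the sum defining $G_mQ$, the terms with $r>T'-m$ have mass at most $\varepsilon+o(1)$.

Fix $r\le T'-m$, and let $\tau=T-r+1\ge\varepsilon T$. Draw a prefix $u$ of length $r-1$ from $Q$. Independently, draw $\theta\sim\mu$ and $y\sim\theta^\tau$. The $r$th terms of the two sums differ in norm by at most

$$p_r\Big(\|N_\tau-J_\tau\|+\mathrm E\,\big|\psi_r(uy)-g(Q[u],\theta,y_{\le m})\big|\Big).\tag{5}$$

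For $j\le T'-r$ we have $\Lambda_{r+j}/\Lambda_r=M_jB_j$, where

$$M_j=\frac{Q(y_{\le j}\mid u)}{\theta(y_{\le j})},\qquad B_j=\frac{\theta(y_{\le j})\,\hat P(y_{>j})}{\hat P(y)}.$$

The function $z\mapsto(1-e^z)_+$ is $1$-Lipschitz. Therefore

$$|\psi_r-g|\le\min\Big\{1,\ \max_{j\le m}|\ln B_j|+\max_jB_j\cdot\max_{j\ge m}M_j\Big\}.$$

We bound the three maxima, uniformly in $Q$ and $r$.

*The first tends to zero in probability as $T\to\infty$.* By (7) in Appendix A, $\hat P(y_{\ge i})/\hat P(y_{>i})$ is within $O(1/(\tau-i))$ of the frequency of the letter $y_i$ in $y_{>i}$. For $i\le m$, the law of large numbers shows that this frequency tends to $\theta_{y_i}$, which is almost surely positive.

*The second is bounded in probability, uniformly in $m$ and $T$.* Let $z=y_{>j}$ have length $\ell$ and letter counts $\nu_a$, and note that $\ell\ge\varepsilon T$. Since $\hat P(y)\ge\theta(y)$, and relative entropy is at most the chi-square divergence,

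$$\ln B_j\le\ln\frac{\hat P(z)}{\theta(z)}\le\sum_a\frac{(\nu_a-\ell\theta_a)^2}{\varepsilon T\theta_a}.$$

Condition on $\theta$, read $y$ backwards, and apply Doob's $L^2$ inequality. The maximum of the right side over $j$ has mean at most $4n/\varepsilon$.

*The third tends to zero in probability as $m\to\infty$, uniformly in $T$.* Write

$$M_m=\frac{Q(y_{\le m}\mid u)}{J(y_{\le m})}\cdot\frac{J(y_{\le m})}{\theta(y_{\le m})}.$$

The first factor has mean one, because $y_{\le m}$ has law $J_m$ and is independent of $u$. Since $\mu$ has no atoms, the law of large numbers makes $J$ singular to each fixed source $\theta$ on infinite words. So the second factor tends to zero almost surely. Hence $M_m\to0$ in probability, and Ville's inequality gives

$$\Pr\big[\max_{j\ge m}M_j\ge\eta\big]\le\mathrm E\min\{1,M_m/\eta\}\to0\qquad\text{for every }\eta>0.$$

Now sum (5) over $r$ and use Fact 13(3). Letting $T\to\infty$ and then $m\to\infty$ gives $\limsup_me_m\le3\varepsilon$. Since $\varepsilon$ was arbitrary, the claim follows. $\square$

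### 5.2 Iterating the operator

Fix $m$ and $k$. Let $Q^0$ be the eigenvector of Theorem 2, and draw $X^0\sim Q^0$. Independently for $j=1,\dots,k$, draw a time $r_j\sim p$, a source $\theta_j\sim\mu$, and an infinite word $Y^j$ from $\theta_j$. Let $X^j\in[n]^T$ consist of the first $r_j-1$ letters of $X^{j-1}$, followed by the beginning of $Y^j$.

The *parent* $\pi(j)$ is the largest $i$ with $1\le i<j$ and $r_i<r_j$. If there is no such $i$, call $j$ an *orphan*. For an orphan, $X^{j-1}_{<r_j}=X^0_{<r_j}$. Define recursively

$$q_j=\begin{cases}\theta_{\pi(j)}^{\,m}&\text{if $j$ has a parent,}\\ Q^{j-1}[X^0_{<r_j}]&\text{if $j$ is an orphan,}\end{cases}$$

$$Z_j=g(q_j,\theta_j,Y^j_{\le m}),\qquad Q^j(x)=\mathrm E\big[Z_1\cdots Z_j\,\mathbf 1\{X^j=x\}\big].$$

**Claim 15.** *For each $1\le j\le k$, $\|Q^j-G_mQ^{j-1}\|\to0$ as $T\to\infty$.*

*Proof.* Hidden constants may now depend on $m$ and $k$. Write $X=X^{j-1}$, $Z=Z_1\cdots Z_{j-1}$ and $\omega=(r_i,\theta_i)_{i<j}$.

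The measure $G_mQ^{j-1}$ is given by the formula for $Q^j$, with $q_j$ replaced by $q'_j=Q^{j-1}[X_{<r_j}]$. For an orphan, $q_j=q_j'$. In general, the definition of $g$ gives

$$\mathop{\mathrm E}_{y\sim\theta^m}|g(q,\theta,y)-g(q',\theta,y)|\le m\|q-q'\|.$$

Let $\mathcal E$ be the event that $j$ has a parent, that $r_j\le T-m+1$, and that $|r_i-r_j|>m$ for all $i<j$. The last two conditions fail with probability $O(1/T)$. So it suffices to prove

$$\mathrm E\big[Z\,\mathbf 1_{\mathcal E}\,\|q_j-q_j'\|\big]\to0.\tag{6}$$

Let $c=\mathrm EZ$, which we may assume positive. Let $\tilde P$ have density $Z/c$ with respect to the original probability $P$. Under $\tilde P$, the word $X$ has law $Q^{j-1}/c$. The time $r_j$ still has law $p$ and is independent of $(\omega,X)$.

Fix values of $\omega$ and $r_j=r$ for which $\mathcal E$ holds. The letters $X_r,\dots,X_{r+m-1}$ come from $Y^{\pi(j)}$, beyond its first $m$ positions. The weight $Z$ depends only on $\omega$, on $X^0$, and on the first $m$ letters of each $Y^i$. So, given $\omega$, this block is independent of $(Z,X_{<r})$.

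It follows that under $\tilde P$, the law of the block given $(\omega,X_{<r})$ is $q_j$. Its law given only $X_{<r}$ is $q'_j$. Write $\tilde I$ for mutual information under $\tilde P$. Pinsker's inequality and the chain rule give

$$\tilde{\mathrm E}\big[\mathbf 1_{\mathcal E}\|q_j-q'_j\|^2\big]\le2\sum_{r\le T-m+1}p_r\,\tilde I(\omega;X_r,\dots,X_{r+m-1}\mid X_{<r})\le O(1/T)\,\tilde I(\omega;X).$$

To bound the information, note that $P(X=x\mid\omega)$ is the $Q^0$-probability of a prefix of $x$, times at most one factor $\theta_i(\text{segment of }x)$ for each $i<j$. The segments are determined by the times $r_i$. By Fact 13(2) and $p_r\ge T^{-O(1)}$,

$$P(X=x\mid\omega)\le T^{O(1)}P(X=x).$$

Hence the law of $(\omega,X)$ under $\tilde P$ has density at most $T^{O(1)}/c$ with respect to the product of the marginals under $P$. Mutual information is at most the relative entropy to any product distribution. So $\tilde I(\omega;X)\le\ln(1/c)+O(\ln T)$.

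By Cauchy–Schwarz, the left side of (6) is at most $c\sqrt{O(\ln(1/c)+\ln T)/T}$. This tends to zero, since $c^2\ln(1/c)\le1$. $\square$

*Proof.* (Lemma 12) By (2), $\tilde F$ is $1$-Lipschitz. Claims 14 and 15 therefore give

$$\|\tilde F^kQ^0-Q^k\|\le\sum_{j=1}^k\|\tilde FQ^{j-1}-Q^j\|\le ke_m+o(1).$$

The mass of $\tilde F^kQ^0$ is $(\lambda_T/W_T)^k$. Given $X^0$ and all the times and sources, the $Z_j$ are independent. Thus

$$\Big|\Big(\frac{\lambda_T}{W_T}\Big)^k-\mathrm E\prod_{j=1}^k\kappa_m(q_j,\theta_j)\Big|\le ke_m+o(1).$$

With probability $1-o(1)$ the times are distinct. In that case their relative order is uniform and independent of the sources.

Consider a uniform order, and give all orphans a common parent with source $\phi$. We claim that

$$\mathrm E\prod_{j=1}^k\kappa(\theta_{\pi(j)},\theta_j)=v_k(\phi).$$

To see this, let $i$ be the index of the smallest time, which is uniform on $[k]$. The indices before $i$ form an instance of size $i-1$ with root source $\phi$. The index $i$ is an orphan. The indices after $i$ form an instance of size $k-i$ with root source $\theta_i$, independent of the first instance. This is the recursion (1).

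*Upper bound.* Let $u_k$ be the same expectation with the factor of each orphan replaced by $1$. Letting $T\to\infty$ and then $m\to\infty$ gives

$$\limsup_T(\lambda_T/W_T)^k\le u_k.$$

The same decomposition shows that $u_0=1$ and $ku_k=\sum_{i=1}^ku_{i-1}a_{k-i}$. Equivalently,

$$\sum_{k\ge0}u_ks^k=\exp\Big(\sum_{k\ge0}\frac{a_ks^{k+1}}{k+1}\Big).$$

The right side is analytic for $|s|<1/\gamma_n$. So $\limsup_ku_k^{1/k}\le\gamma_n$, and hence $\limsup_T\lambda_T/W_T\le\gamma_n$.

*Lower bound.* Let $k\ge2$. Keep only the event that the times are distinct and $r_1<r_2<r_j$ for all $j\ge3$. Its probability tends to $1/(k(k-1))$. On this event $1$ is the only orphan, and $2$ is its only child.

The distribution $q_1$ does not depend on the sources. By Claim 11, the integral over $\theta_1$ of the first two factors is at least

$$\beta=\min_{q,\phi\in\Delta}\ \frac14\int d(q,\theta)^2\,d(\theta,\phi)^2\,d\mu(\theta).$$

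This is positive, by compactness and because $\mu$ has no atoms. Since $\kappa_m\ge\kappa$, the product of the remaining factors has conditional mean at least $a_{k-2}$. Letting $T\to\infty$ and then $m\to\infty$,

$$\liminf_T(\lambda_T/W_T)^k\ge\beta a_{k-2}/k^2.$$

Taking $k$th roots and the upper limit in $k$ gives $\liminf_T\lambda_T/W_T\ge\gamma_n$. $\square$

## References

[AKCV16] D. Adamskiy, W. M. Koolen, A. Chernov, and V. Vovk. A closer look at adaptive regret. *J. Mach. Learn. Res.*, 17, 2016.

[BFS92] F. Bergeron, P. Flajolet, and B. Salvy. Varieties of increasing trees. In *CAAP*, 1992.

[CO96] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 42, 1996.

[Cov91] T. Cover. Universal portfolios. *Math. Finance*, 1, 1991.

[Hin70] D. Hinkley. Inference about the change-point in a sequence of random variables. *Biometrika*, 57, 1970.

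[HS07] E. Hazan and C. Seshadhri. Adaptive algorithms for online optimization. *ECCC*, Report 88, Revision 1, 2007.

[HW98] M. Herbster and M. Warmuth. Tracking the best expert. *Mach. Learn.*, 32, 1998.

[KS07] S. Kozat and A. Singer. Universal constant rebalanced portfolios with switching. Technical report, 2007.

[LN12] B. Lemmens and R. Nussbaum. *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[Mer93] N. Merhav. On the minimum description length principle for sources with piecewise constant parameters. *IEEE Trans. Inf. Theory*, 39, 1993.

[OC98] E. Ordentlich and T. Cover. The cost of achieving the best portfolio in hindsight. *Math. Oper. Res.*, 23, 1998.

[Sht87] Yu. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission*, 23, 1987.

[Sid93] A. Sidorenko. A correlation inequality for bipartite graphs. *Graphs Combin.*, 9, 1993.

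[SM99] G. Shamir and N. Merhav. Low-complexity sequential lossless coding for piecewise-stationary memoryless sources. *IEEE Trans. Inf. Theory*, 45, 1999.

[Spi56] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82, 1956.

[Wil96] F. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inf. Theory*, 42, 1996.

[XB00] Q. Xie and A. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inf. Theory*, 46, 2000.

[ZWZJ26] Y.-J. Zhang, Y.-X. Wang, P. Zhao, and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.

## A Shtarkov's distribution

*Proof.* (Claim 9) With the convention $0^0=1$, let

$$h(k)=\frac{(k+1)^{k+1}}{e\,k^k}=\exp\int_0^1\ln(k+z)\,dz.$$

This is the geometric mean of $k+z$ for uniform $z\in[0,1]$. The geometric mean is superadditive and is at most the arithmetic mean, so $k+1/e\le h(k)\le k+1/2$.

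If $y\in[n]^t$ has letter counts $\nu_a$, then $\hat P(y)=\prod_a(\nu_a/t)^{\nu_a}$. Hence

$$\frac{\hat P(ay)}{\hat P(y)}=\frac{h(\nu_a)}{h(t)}\in\Big[\frac{\nu_a+1/e}{t+1/2},\ \frac{\nu_a+1/2}t\Big].\tag{7}$$

Summing over $a$ and averaging over $y\sim N_t$ gives

$$\frac{t+n/e}{t+1/2}\le\frac{S_{t+1}}{S_t}\le1+\frac n{2t}.$$

For $n\ge2$ and $t\ge1$, the left side is at least $1+\frac{n(1/e-1/4)}{3t/2}\ge1+\frac n{13t}$. $\square$

*Proof.* (Claim 10) Under $N_t$, the probability of a count vector $\nu$ is proportional to $\prod_ac(\nu_a)$, where $c(k)=k^k/k!$. The ratios $c(k+1)/c(k)=(k+1)^k/k^k$ increase with $k$.

Given $\nu_1+\nu_2=\ell$, the probability that $\nu_1=k$ is proportional to $c(k)c(\ell-k)$, and so is nondecreasing in $|2k-\ell|$. The conditional mean of $|\nu_1-\nu_2|$ is therefore at least its value for uniform $k\in\{0,\dots,\ell\}$, which is at least $\ell/2$. By symmetry $\mathrm E\ell=2t/n$. So $\mathrm E|\theta_1-\theta_2|\ge1/n$.

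Obtain $\theta'$ from $\theta$ by swapping the coordinates $2i-1$ and $2i$ for every $i\le\lfloor n/2\rfloor$. Then $\theta'$ has the same law as $\theta$, and

$$2\,\mathrm E\,d(q,\theta)\ge\mathrm E\,d(\theta,\theta')\ge\lfloor n/2\rfloor/n\ge1/3.\qquad\square$$

## B The constant $\gamma_n$

We prove the remaining assertions of Theorem 4.

**Bounds.** By Claim 11, $d^2/2\le\kappa\le d$. The function $\phi\mapsto\int d(\phi,\theta)\,d\mu(\theta)$ is convex, and equals $1-1/n$ at the vertices of $\Delta$. Induction in (1) gives $v_k\le(1-1/n)^k$, so $\gamma_n\le1-1/n$.

Sidorenko's inequality for trees [Sid93] states the following. If the vertices of a tree with $k$ edges receive independent labels from $\mu$, and $\kappa$ is bounded, symmetric and nonnegative, then the product of $\kappa$ over the edges has mean at least $(\iint\kappa)^k$. By the proof of Lemma 12, $a_k$ is an average of such means. So $\gamma_n\ge\iint\kappa>0$.

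**Many assets.** Independent samples $\phi,\theta\sim\mu$ are obtained by normalizing vectors of independent $\chi^2_1$ variables. Size-biasing $\chi_1^2$ gives $\chi^2_3$. By the law of large numbers, almost surely the law of $\phi_a/\theta_a$ for $a\sim\theta$ converges to that of $\xi_1$. Likewise $\sum_a\sqrt{\phi_a\theta_a}\to2/\pi$.

It follows that $\kappa_m(\phi^m,\theta)\to\mathrm E(1-\max_{j\le m}\xi_1\cdots\xi_j)_+$ for each $m$. Using $\min\{1,z\}\le\sqrt z$, we also have

$$0\le\kappa_m(\phi^m,\theta)-\kappa(\phi,\theta)\le\sum_{j>m}\Big(\sum_a\sqrt{\phi_a\theta_a}\Big)^j.$$

Hence $\delta_n=\iint|\kappa-\gamma_\infty|\,d\mu\,d\mu$ tends to zero. In particular $\liminf_n\gamma_n\ge\gamma_\infty$.

For the converse, integrate (1) and use $v_k\le u_k$ to get

$$ka_k\le\sum_{i=1}^k\big(\gamma_\infty a_{i-1}a_{k-i}+\delta_nu_{i-1}u_{k-i}\big).$$

By induction, $a_k$ and $u_k$ are at most the Taylor coefficients of the functions $M$ and $U$ that solve

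$$M'=\gamma_\infty M^2+\delta_nU^2,\qquad U'=UM,\qquad M(0)=U(0)=1.$$

When $\delta_n$ is replaced by zero, $M=1/(1-\gamma_\infty s)$, and the solution is analytic for $|s|<1/\gamma_\infty$. By continuous dependence on the parameter, the solution is analytic on any smaller closed disc once $n$ is large. Thus $\limsup_n\gamma_n\le\gamma_\infty$. $\square$

The numerical value in Section 1.1 is not used in any proof. It comes from Spitzer's identity [Spi56] and Fourier inversion, which give

$$\ln\gamma_\infty=-\sum_{j\ge1}\frac{\mathrm E\min\{1,\xi_1\cdots\xi_j\}}j=\frac1{2\pi}\int_{-\infty}^{\infty}\ln\Big(1-\frac{2z}{\sinh\pi z}\Big)\frac{dz}{z^2+1/4}\approx-0.52.$$

## C Shifting regret

*Proof.* (Theorem 5) We use a standard mixture over restart times. Assume $T$ is large, and let $K=(\ln T)/(n+3)$. Consider the strategies that invest according to $J$ and restart at some set of rounds. Split the initial wealth among them, weighting each set as if every round after the first were chosen independently with probability $K/T$.

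A partition into $k$ segments receives weight at least $(K/T)^{k-1}e^{-2K}$. By Fact 13(2), the argument of Lemma 6 and concavity of the logarithm, its strategy has total regret at most $k\frac{n-1}2\ln(T/k)+O(k)$ on these segments.

Since $k\ln(K/k)\le K$, the regret of the mixture is at most

$$k\,\frac{n+1}2\ln\frac TK+O(k)+\Big(\frac{n+3}2K-\ln\frac TK\Big).$$

The last bracket equals $\ln K-\frac12\ln T$, which is negative. Finally, Theorem 3 and Fact 13(1) give $A_T(n)=\frac{n+1}2\ln T+O(1)$, and the theorem follows. $\square$
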